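# Harmless Cooperation in a Two-User Cognitive Radio Network Is All or Nothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much throughput a secondary user (SU) can gain by relaying if, for every deadline, the primary user (PU) must miss it no more often than it would alone. The setting is the slotted two-user model with Bernoulli arrivals and independent erasures, in which the SU forwards uncoded packets while the PU is idle. The PU is stable on its own, and the SU has the better link to the destination. We find the exact answer over all causal admission and scheduling policies. If an explicit inequality holds, full cooperation satisfies the requirement, even for in-order delivery, and no throughput is lost. If it fails, no policy that satisfies the requirement gains any throughput over non-cooperation. The PU arrival rates at which it fails form a possibly empty interval of intermediate loads, which cuts a notch out of the stable throughput region. The notch is always present when the direct link succeeds with probability above 2/3. We also determine exactly which stable randomized service probabilities satisfy the requirement.

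## I. Introduction

Relaying by secondary users is usually justified on the grounds that both sides gain. The SU takes over packets that the PU failed to deliver, the PU empties its queue sooner, and the SU uses the freed slots. However, a packet handed to the SU loses its place in line. It cannot be sent until the PU falls silent, so it waits for every later packet of the same burst. Averages can hide this cost, and a real-time application is sensitive to it.

Earlier work measures the PU's benefit by throughput or average delay. Cognitive relaying in idle slots is analyzed in [1]. Rong and Ephremides [2] find the stable throughput region and the average delays when the SU gives strict priority to relayed packets. Ashour, El-Sherif, ElBatt and Mohamed [3] let the SU serve its own queue with probability $a$, and obtain both average delays in closed form. In [4] they add randomized admission, and show that relaying raises the PU's maximum throughput exactly when $(1-a)f_{sd}>f_{pd}$. A statistical delay constraint on the secondary link is studied in [5].

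The closest work to ours is [6], which maximizes the SU throughput over the two-parameter policies of [4] under a bound on the average PU delay. We keep the model of [3], but we constrain the whole delay distribution and optimize over all causal policies. We call a policy *harmless* if the PU's delay is stochastically no larger than without cooperation. To our knowledge, this question has not been considered before. The contributions are as follows.

1. We derive the stable throughput region of harmless policies, for a PU that is stable on its own and an SU with the better link. At each PU arrival rate, the boundary is that of full cooperation or that of no cooperation.
2. We show that the arrival rates of the second kind form a single interval, and give conditions under which it is nonempty. At its right end, an increase in PU traffic makes the SU's maximum throughput jump upward.
3. We prove that no policy that relays a positive fraction of the packets has a better delay tail exponent than full cooperation.
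4. For the stable randomized policies of [3], we prove that comparing tail exponents settles the comparison at every finite deadline. This gives a closed-form threshold on $a$.

Some tools come from the theory of priority queues. The busy-period representation of a low-priority waiting time, and the two regimes of its tail, appear in [7]. The exponent (7) below is a slotted analogue of the low-priority decay rate in [8]. Improvement at every deadline is the criterion used for M/G/1 scheduling in [9]. The new steps here are the bound over all admission policies and the passage from exponents to finite deadlines.

Section II describes the model. Section III derives the region, using two delay theorems that are proved in Section IV. Section V gives numerical results and Section VI concludes.

## II. System Model

A PU and an SU send packets to a common destination, one transmission per slot. The PU–destination, SU–destination and PU–SU links succeed with probabilities $f_{pd}$, $f_{sd}$ and $f_{ps}$, independently across links and slots. Sensing and acknowledgments are perfect. Arrivals are independent Bernoulli processes of rates $\lambda_p$ and $\lambda_s$. We write $\bar x=1-x$ and
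$$\lambda=\lambda_p,\quad p=f_{pd},\quad f=f_{sd},\quad r=f_{ps}(1-p),\quad \mu=p+r .$$
Throughout the paper,
$$0<\lambda<p<f<1,\qquad 0<f_{ps}<1 .$$
The condition $\lambda<p$ ensures that the PU alone has a stationary delay to compare with.

### A. Queueing Model

As in [3], the PU keeps its packets in $Q_p$. The SU keeps relayed packets in $Q_{sp}$ and its own packets in $Q_s$. The buffers are infinite and initially empty, and arrivals occur at the ends of slots. The system is *stable* if $\mathbf E[Q^t]/t\to0$ for each queue. This weak definition strengthens the converse. The policies used for achievability are also stable in the usual sense.

A packet that arrives in slot $t$ and is delivered in slot $t+k$ has *delay* $k$. Its *in-order delay* is measured up to the slot by which it and all earlier PU packets have been delivered.

### B. Cooperation Strategy

A *policy* is any way of making the SU's choices in the following protocol.

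1. Whenever $Q_p$ is nonempty, the PU sends its oldest packet and the SU listens.
2. A packet decoded by the destination leaves the system.
3. If only the SU decodes the PU's packet, the SU may *admit* it, which moves it from $Q_p$ to $Q_{sp}$. Otherwise, an undelivered packet stays where it is.
4. When $Q_p$ is empty, the SU sends any one packet from $Q_{sp}$ or $Q_s$, or stays silent.

The choices may be randomized and may depend on the entire past, including the contents of all queues. The *admission rate* of a policy is $c=\limsup_T \mathbf E[A_T]/T$, where $A_T$ counts admissions in slots $1,\dots,T$.

We use three special policies, each of which serves every queue in order of arrival.

- *No cooperation* admits nothing.
- *Full cooperation* [2] admits whenever possible and gives $Q_{sp}$ strict priority over $Q_s$.
- The *randomized policy* [3] admits whenever possible. In each idle slot of the PU, it selects $Q_s$ with probability $a$ and $Q_{sp}$ otherwise.

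For PU packets, full cooperation is the same as the randomized policy with $a=0$.

### C. Harmless Policies

The long-run fraction of PU packets that miss deadline $k$ is
$$F(k)=\limsup_{T\to\infty}\frac{\mathbf E\,\#\{\text{PU packets arriving in slots }1,\dots,T\text{ with delay}>k\}}{\lambda T}.$$
Define $F^{o}(k)$ in the same way from the in-order delay, so that $F\le F^o$.

Without cooperation, $Q_p$ is a discrete-time M/M/1 queue. Its stationary delay is geometric on $\{1,2,\dots\}$ with parameter
$$\zeta_0=\frac{p-\lambda}{1-\lambda}. \tag{1}$$
Accordingly, a policy is *harmless* if
$$F(k)\le(1-\zeta_0)^k\quad\text{for all }k\ge1. \tag{2}$$

## III. Stable Throughput Region

This section finds the largest SU throughput compatible with (2). The boundaries of the stable throughput regions without cooperation and with full cooperation [2], [3] are, respectively,
$$\Lambda_0=f\Big(1-\frac{\lambda}{p}\Big),\qquad \Lambda_1=f-\frac{f+r}{\mu}\lambda=\Lambda_0+\frac{f-p}{p}\cdot\frac{\lambda r}{\mu}.$$

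We first define the threshold that selects between them. For $\theta<\mu$, let
$$\varphi(\theta)=\theta-\frac{\lambda\theta(1-\theta)}{\mu-\theta}=\bar\lambda\theta-\frac{\lambda\bar\mu\theta}{\mu-\theta}. \tag{3}$$
This function is strictly concave, vanishes at $0$, and tends to $-\infty$ at $\mu$. Its maximizer and maximum are
$$\theta_b=\mu-\sqrt{\lambda\mu\bar\mu/\bar\lambda}>0,\qquad \zeta_b=\Big(\sqrt{\mu\bar\lambda}-\sqrt{\lambda\bar\mu}\Big)^2 .$$
With $b=\mu-\lambda+\zeta_0$, put
$$q(\theta)=(\mu-\theta)\big(\zeta_0-\varphi(\theta)\big)=\bar\lambda\theta^2-b\theta+\mu\zeta_0. \tag{4}$$
If $\zeta_0\le\zeta_b$, the zeros of $q$ satisfy $\zeta_0<\theta_0\le\theta_b\le\theta_0'<\mu$, and we define
$$s_c=\theta_0\Big(1+\frac r{\zeta_0}\Big)-r,\qquad \theta_0=\frac{b-\sqrt{b^2-4\mu(p-\lambda)}}{2\bar\lambda}. \tag{5}$$
If $\zeta_0>\zeta_b$, we set $s_c=\infty$. In either case $s_c$ does not depend on $f$.

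Next, let $s\in(0,1)$ satisfy $\rho:=\lambda(s+r)/(\mu s)<1$. It will stand for the service probability of $Q_{sp}$ in an idle slot of the PU. If $s\ge p$, then $\rho\le\lambda/p<1$ automatically. Put
$$\Delta(\theta)=(\mu-\theta)(s-\theta)-\lambda(1-\theta)(r+s-\theta). \tag{6}$$
This quadratic has leading coefficient $\bar\lambda$, and
$$\Delta(0)=\mu s(1-\rho),\quad \Delta(s)=-\lambda\bar s r,\quad \Delta(\mu)=-\lambda\bar\mu(s-p),\quad \Delta(1)=\bar\mu\bar s .$$
Hence its zeros satisfy $0<\theta_1<\min(s,\mu)$ and $s<\theta_2<1$, with $\theta_2>\mu$ when $s>p$. Define
$$\zeta^*(s)=\max_{0\le\theta\le\theta_1}\varphi(\theta)=\varphi\big(\min(\theta_1,\theta_b)\big). \tag{7}$$

**Lemma 1.** *We have $s_c>p$. For $s\in(0,1)$ with $\rho<1$, the inequality $\zeta^*(s)\ge\zeta_0$ holds if and only if $s\ge s_c$. In that case $\theta_1\ge\theta_0$ and $\theta_2>\theta_0'$.*

*Proof.* If $\zeta_0>\zeta_b$, both inequalities fail. Otherwise, $\zeta^*(s)\ge\zeta_0$ is equivalent to $\theta_0\le\theta_1$. From (3) and (6),
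$$\Delta(\theta)=(\mu-\theta)\Big[(r+s-\theta)\frac{\varphi(\theta)}{\theta}-r\Big],\qquad\text{so}\qquad \Delta(\theta_0)=(\mu-\theta_0)\frac{\zeta_0}{\theta_0}(s-s_c).$$
If $\theta_0\le\theta_1$, then $\Delta(\theta_0)\ge0$ and thus $s\ge s_c$. Conversely, if $s\ge s_c$, then $\Delta(\theta_0)\ge0$ and $\theta_0<s_c\le s<\theta_2$, which forces $\theta_0\le\theta_1$.

For $s=p$ we have $\Delta(\theta)=\bar\lambda(\mu-\theta)(\zeta_0-\theta)$, which is negative at $\theta_0$. Hence $s_c>p$. Finally, $s\ge s_c>p$ gives $\theta_2>\mu>\theta_0'$. ∎

**Theorem 2.** *In the model of Section II, the supremum of the rates $\lambda_s$ at which some policy is both stable and harmless is*
$$\lambda_s^{\max}=\begin{cases}\Lambda_1,& f\ge s_c,\\ \Lambda_0,& f<s_c.\end{cases} \tag{8}$$
*The formula is unchanged if (2) is imposed on $F^o$. It is also unchanged if (2) is relaxed to $F(k)\le K(1-\zeta_0)^k$ for some finite $K$.*

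*Moreover, suppose $f<s_c$. Then $\kappa=(1-\zeta_0)/(1-\zeta^*(f))<1$, and a stable policy that satisfies (2) at a single deadline $k$ has $\lambda_s\le\Lambda_0+\kappa^{k+o(k)}$. The $o(k)$ term does not depend on the policy.*

*Proof.* We use two results from Section IV, whose proofs do not depend on this theorem.

- By Theorem 4, every policy has $F(k)\ge c\,(1-\zeta^*(f))^{k+o(k)}$, uniformly over policies.
- By Theorem 5, if $f\ge s_c$, full cooperation has $F^o(k)\le(1-\zeta_0)^k$ for all $k$.

Consider a stable policy and let $c_T=\mathbf E[A_T]/T$. Each transmission is chosen before its outcome is known. Hence the expected fractions of the first $T$ slots used by $Q_p$, $Q_{sp}$ and $Q_s$ are, up to $o(1)$,
$$\frac{\lambda-c_T}{p},\qquad \frac{c_T}{f},\qquad \frac{\lambda_s}{f}.$$
Their sum is at most one, so
$$\lambda_s\le\Lambda_0+\frac{f-p}{p}\,c. \tag{9}$$
A PU transmission leads to an admission with probability at most $r$. Thus $c_T\le r(\lambda-c_T)/p+o(1)$, which gives $c\le\lambda r/\mu$ and $\lambda_s\le\Lambda_1$.

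Full cooperation never idles while a packet is present, and its load is $\lambda(f+r)/(\mu f)+\lambda_s/f$. It is therefore stable for all $\lambda_s<\Lambda_1$, as in [2]. With Theorem 5, this settles the case $f\ge s_c$.

Now let $f<s_c$. Lemma 1 gives $\kappa<1$. If $F(k)\le K(1-\zeta_0)^k$, Theorem 4 gives $c\le K\kappa^{k+o(k)}$. Together with (9), this proves the single-deadline claim. If the bound on $F(k)$ holds for all $k$, then $c=0$ and $\lambda_s\le\Lambda_0$. Conversely, no cooperation is harmless, delivers in order, and is stable for all $\lambda_s<\Lambda_0$. ∎

We call $I=\{\lambda\in(0,p):f<s_c\}$ the *notch*.

**Proposition 3.** *For fixed link probabilities, $I$ is either empty or an open interval whose endpoints lie in $(0,p)$. It is nonempty in each of the following cases:*

1. *$f$ is sufficiently close to $p$, for given $p$ and $f_{ps}$;*
2. *$1+\sqrt{\bar\mu}>2\sqrt{\bar p}$, whatever the value of $f$;*
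3. *$p>2/3$, whatever the values of $f$ and $f_{ps}$. In this case $1/2\in I$.*

*Proof.* Let $I_b=\{\lambda\in(0,p):\zeta_0>\zeta_b\}\subseteq I$. We have $1-\zeta_b=(\sqrt{\lambda\mu}+\sqrt{\bar\lambda\bar\mu})^2$ and $1-\zeta_0=\bar p/\bar\lambda$. So $I_b$ is described by
$$\sqrt{\mu\lambda\bar\lambda}+\bar\lambda\sqrt{\bar\mu}>\sqrt{\bar p}. \tag{10}$$
The left side is concave in $\lambda$, so $I_b$ is an open interval or is empty. Since $s_c$ is continuous on $(0,p)\setminus I_b$, the set $I$ is open.

As $\lambda\to0$, we have $\zeta_b\to\mu$ and $\zeta_0,\theta_0\to p$. As $\lambda\to p$, the value $\zeta_b$ stays away from zero, while $\zeta_0\to0$ and $\theta_0/\zeta_0\to\mu/r$. In both limits $s_c\to p<f$. Thus $I$ stays away from $0$ and $p$.

To prove that $I$ is connected, put
$$v=\frac{\zeta_0+r}{f+r},\qquad \hat\theta=\frac{\zeta_0}{v},\qquad N=\{\lambda\in(0,p):q(\hat\theta)>0\}.$$
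Outside $I_b$, (5) shows that $\lambda\in I$ exactly when $\hat\theta<\theta_0$.

We claim that $N$ is an interval or is empty. The map $\lambda\mapsto\zeta=\zeta_0$ is a decreasing bijection of $(0,p)$, with $\bar\lambda\bar\zeta=\bar p$ and $\lambda\bar\zeta=p-\zeta$. Substitution gives
$$\frac{\bar\zeta v^2}{\zeta}\,q(\hat\theta)=H(\zeta):=\bar p\zeta-\big[(\mu+\zeta)\bar\zeta-p+\zeta\big]v+\mu\bar\zeta v^2 .$$
Here $H$ is a cubic in $\zeta$ with leading coefficient $(f-p)/(f+r)^2>0$, and $H(f)=(1-f)(p-f)<0$. So $H$ has a zero $\zeta_3>f$, and equals $(\zeta-\zeta_3)$ times a convex quadratic. On $(0,p)$, $H$ is positive exactly where that quadratic is negative. This proves the claim.

Every component of $I$ meets $N$. A component disjoint from $I_b$ lies in $N$, because $\hat\theta<\theta_0$ there. For a component containing a nonempty $I_b$, note that the discriminant of $q$ is $(\zeta_b-\zeta_0)(\zeta_+-\zeta_0)$, where $\zeta_+=(\sqrt{\mu\bar\lambda}+\sqrt{\lambda\bar\mu})^2>\zeta_b$. Just inside an endpoint of $I_b$ the discriminant is negative, so $q>0$ everywhere and $\lambda\in N$.

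Suppose $I$ has two components. At least one of them is disjoint from $I_b$. Let $e$ be its endpoint facing the other component. Then $e$ lies between two points of $N$, so $e\in N$. But continuity gives $\hat\theta=\theta_0$ at $e$, so $q(\hat\theta)=0$ there. This contradiction shows that $I$ is connected.

Case 1 follows from $s_c>p$.

For case 2, the left side of (10) equals $(1+\sqrt{\bar\mu})/2$ at $\lambda=(1-\sqrt{\bar\mu})/2$, so (10) holds there. The left side never exceeds $\sqrt{\bar\lambda}$, so this $\lambda$ is less than $p$.

For case 3, take $\lambda=1/2$ and $s=f$. Both $r$ and $f-p$ are less than $\bar p$, so
$$\Delta(p)=r(f-p)-\tfrac12\bar p\,(r+f-p)<0 .$$
Hence $\theta_1<p$. By (3), $\zeta^*(f)\le\bar\lambda\theta_1<p/2<2p-1=\zeta_0$. Lemma 1 then gives $f<s_c$. ∎

When the notch is nonempty, the harmless region is neither convex nor closed under decreasing $\lambda_p$. Its boundary drops from $\Lambda_1$ to $\Lambda_0$ at the left end of $I$ and jumps back at the right end.

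## IV. Delay Distribution Characterization

This section proves the two delay results used above. We begin by attaching the channel randomness to the packets.

For a PU packet arriving in slot $t$, let $S_t$ be the number of its transmissions until some node decodes it. This is geometric with parameter $\mu$. Let $B_t=1$ if only the SU decodes that transmission, and $B_t=0$ otherwise, so that $\mathbf P[B_t=1]=r/\mu$. Put
$$V_t=S_t+B_tG_t,$$
where $G_t$ is an independent geometric variable with parameter $s$, defined in one of two ways.

- **Arbitrary policy, $s=f$.** Give the packet independent uniform variables $\xi_1,\xi_2,\dots$ on $[0,1]$. Its $j$th transmission after the first $S_t$ reaches the destination if $\xi_j\le p$ when the PU sends it, and if $\xi_j\le f$ when the SU sends it. Further decoding by the SU uses separate variables. Every transmission uses fresh variables, so the system has the correct law. Let $G_t=\min\{j:\xi_j\le f\}$. A slot is *charged* to the PU packet sent in it, if any.
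- **Randomized policy, $s=(1-a)f$.** A slot is charged to the head of $Q_p$ or, if $Q_p$ is empty, to the head of $Q_{sp}$, if any. Let $G_t$ be the number of slots charged to the packet while it is in $Q_{sp}$.

If no PU packet arrives in slot $t$, set $S_t=V_t=0$. The pairs $(S_t,V_t)$ are i.i.d., and those with $t\ge\tau$ are independent of everything that precedes the arrivals of slot $\tau$.

Each slot is charged to at most one packet. A packet needs at least $S_t$ charged slots to leave $Q_p$ and at least $V_t$ to be delivered. Under the randomized policy both counts are exact.

With $w=1/(1-\theta)$, a geometric variable $X$ with parameter $x$ has $\mathbf E[w^X]=x/(x-\theta)$. Hence, for $\theta<\min(s,\mu)$,
$$\mathbf E[w^{S_t-1}]=1-\varphi(\theta)=\frac{(1-\theta)(\mu-\bar\lambda\theta)}{\mu-\theta}, \tag{11}$$
$$\mathbf E[w^{V_t}\mid V_t>0]=\frac{\mu s-p\theta}{(\mu-\theta)(s-\theta)},\qquad \mathbf E[w^{V_t-1}]=1-\frac{\theta\Delta(\theta)}{(\mu-\theta)(s-\theta)}. \tag{12}$$

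**Theorem 4.** *Consider an arbitrary policy with $s=f$, or a randomized policy with $s=(1-a)f$ and $\rho<1$. There is a sequence $\ell_k=(1-\zeta^*(s))^{k+o(k)}$, depending only on $\lambda,p,r,s$, such that*
$$F(k)\ge c\,\ell_k\quad\text{for all }k\ge1 .$$

*Proof.* We show that each admission can be followed by an event that makes some packet late, whatever the SU does afterward.

*Step 1: the event.* Fix integers $m,k\ge1$ and a slot $\tau$. Put
$$Z_i=\begin{cases}V_{\tau+i-1},&1\le i\le m,\\ S_{\tau+i-1},&m<i\le m+k,\end{cases}\qquad M_j=\sum_{i\le j}(Z_i-1).$$
Let $\mathcal E_\tau$ be the event that $M_j>0$ for all $1\le j\le m+k$. Its probability $P_{m,k}$ depends on neither $\tau$ nor the SU's decisions. It is independent of whether an admission occurs in slot $\tau$.

Suppose a packet is admitted in slot $\tau$ and $\mathcal E_\tau$ occurs. Mark that packet and all PU packets arriving in slots $\tau,\dots,\tau+m-1$. We claim that $Q_{sp}$ holds a marked packet at the end of each of the slots $\tau,\dots,\tau+m+k$.

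If not, let $\tau+j$ be the first slot at which this fails. The SU transmitted in that slot, so $Q_p$ was empty at its start. Hence all PU packets that arrived in slots $\tau,\dots,\tau+j-1$ have left $Q_p$, and the marked ones have been delivered by the end of slot $\tau+j$. All slots charged to these packets so far lie in $\tau+1,\dots,\tau+j$. Thus $Z_1+\dots+Z_j\le j$, which contradicts $M_j>0$.

So some marked packet has delay greater than $k$, and it was admitted in one of the slots $\tau,\dots,\tau+m+k$. A given packet can arise in this way from at most $m+k+1$ values of $\tau$. Therefore, among the arrivals up to slot $T+m$, the expected number with delay greater than $k$ is at least $P_{m,k}\mathbf E[A_T]/(m+k+1)$. It follows that
$$F(k)\ge\frac{c\,P_{m,k}}{\lambda(m+k+1)}. \tag{13}$$

*Step 2: its probability.* Let $u_1=-\log(1-\theta_1)$ and $u_2=-\log(1-\min(\theta_1,\theta_b))\le u_1$. Define $\tilde{\mathbf P}$ by exponentially tilting the first $m$ increments of $M$ with parameter $u_1$, and the last $k$ with parameter $u_2$. By (11) and (12), the normalizing constants per increment are $1$ and $1-\zeta^*(s)$. Hence
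$$\frac{d\mathbf P}{d\tilde{\mathbf P}}=(1-\zeta^*(s))^k\exp\big(-u_1M_m-u_2(M_{m+k}-M_m)\big). \tag{14}$$

The function $u\mapsto\log\mathbf E[e^{u(V_t-1)}]$ is strictly convex and vanishes at $0$ and $u_1$. So the first $m$ tilted increments have a mean $d_1>0$, which is finite because $\theta_1<\min(s,\mu)$. By (11), the last $k$ have a mean $-d_2\le0$, and $d_2=0$ if $\theta_b\le\theta_1$. In all cases $(u_1-u_2)d_2=0$.

Fix $\delta>0$ and take $m=\lceil(d_2+3\delta)k/d_1\rceil$. A random walk with positive drift stays positive forever with positive probability. So $\tilde{\mathbf P}[M_j>0\text{ for }1\le j\le m]$ is bounded away from zero. By the strong law of large numbers, with $\tilde{\mathbf P}$-probability tending to one,
$$|M_m-(d_2+3\delta)k|\le\delta k,\qquad \max_{j\le k}|M_{m+j}-M_m+d_2j|\le\delta k .$$
Together, these three events imply $\mathcal E_\tau$. On their intersection, (14) is at least $(1-\zeta^*(s))^ke^{-5u_1\delta k}$. Since $\delta$ is arbitrary,
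$$\liminf_{k\to\infty}\Big(\sup_m\frac{P_{m,k}}{\lambda(m+k+1)}\Big)^{1/k}\ge1-\zeta^*(s).$$
With (13), this proves the theorem. ∎

Theorem 4 is informative for large deadlines. The next result shows that, for the randomized policy, the small deadlines impose no further condition.

**Theorem 5.** *Consider the randomized policy with $0\le a<1$, $s=(1-a)f$ and $\rho<1$. Then*
$$\lim_{k\to\infty}F(k)^{1/k}=\lim_{k\to\infty}F^o(k)^{1/k}=1-\zeta^*(s). \tag{15}$$
*The policy is harmless if and only if*
$$(1-a)f\ge s_c. \tag{16}$$
*When (16) holds, the in-order delay $W$ of a packet arriving in any given slot satisfies $\mathbf P[W>k]\le(1-\zeta_0)^k$ for all $k$. The case $a=0$ covers full cooperation.*

*Proof.* We bound $W$ by a random sum of first-passage times. We then write the delay without cooperation as a random sum of the same passage times, and compare the numbers of terms.

*Step 1: the work found by a packet.* Let $Y_t$ be the number of slots still to be charged to the PU packets present at the end of slot $t$, before its arrivals. Then $Y_1=0$ and $Y_{t+1}=[Y_t+V_t-1]^+$.

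Since $\mathbf E[V_t]=\rho<1$, $Y_t$ increases in distribution to a stationary limit $Y$ [10]. In steady state $\mathbf P[Y_t+V_t=0]=1-\rho$. The recursion therefore gives, for $0<w<1$,
$$\mathbf E[w^Y]=\mathbf E[w^Y]\,\mathbf E[w^{V_t-1}]+\theta(1-\rho).$$

Tag a packet arriving in slot $t$. It and its predecessors need $U_t=Y_t+V_t$ more slots. This is stochastically at most its stationary version $U$. By (12),
$$\mathbf E[w^U]=\frac{(1-\rho)(\mu s-p\theta)}{\Delta(\theta)}=\frac{\theta_1\theta_2-h\theta}{(\theta_1-\theta)(\theta_2-\theta)},\qquad h=\frac{p(1-\rho)}{\bar\lambda}. \tag{17}$$
This is a rational function of $w$, and the identity extends to all $\theta<\theta_1$.

*Step 2: later arrivals.* Suppose $W>j$. Then each of the slots $t+1,\dots,t+j$ is either charged to the tagged packet or a predecessor, or used by the PU to send a later packet. Fewer than $U_t$ slots are of the first kind. Hence $j<U_t+S_{t+1}+\dots+S_{t+j-1}$. It follows that $W$ is stochastically at most
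$$J=\min\Big\{j\ge1:\ U-1+\sum_{i=1}^{j-1}(S_{t+i}-1)\le0\Big\},$$
where $U$ is independent of the $S_{t+i}$.

For $0<\theta<\theta_1$, Markov's inequality and (11) give
$$\mathbf P[J>k]\le\mathbf E[w^{U-1}]\,(1-\varphi(\theta))^{k-1}.$$
Optimizing over $\theta$ yields $\limsup_kF^o(k)^{1/k}\le1-\zeta^*(s)$. Since $F\le F^o$, Theorem 4 with $c=\lambda r/\mu>0$ now proves (15). By Lemma 1, condition (16) is therefore necessary for harmlessness. From here on we assume (16).

The walk with steps $S_{t+i}-1$ has negative drift and never falls by more than one in a step. Let $C$ be the time it takes to go one level below its start. Then
$$J\overset{d}{=}1+\sum_{i=1}^{U-1}C_i, \tag{18}$$
where the $C_i$ are i.i.d. copies of $C$, independent of $U$.

For $0<z<1$, let $w=\mathbf E[z^C]$ and $\theta=1-1/w$. Conditioning on the first step gives $w=z\,\mathbf E[w^{S_t}]$. By (11),
$$1/z=1-\varphi(\theta). \tag{19}$$

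*Step 3: the delay without cooperation has the same form.* Let $\tilde U=X+\chi X'$ with $X,X',\chi$ independent. Here $X$ and $X'$ are geometric with parameters $\theta_0$ and $\theta_0'$, and $\chi$ is Bernoulli with mean $1-\zeta_0/\theta_0\in(0,1)$. Using (4),
$$\mathbf E[w^{\tilde U}]=\frac{\theta_0\theta_0'-\zeta_0\theta}{(\theta_0-\theta)(\theta_0'-\theta)}=\frac{\zeta_0(\mu-\bar\lambda\theta)}{q(\theta)}. \tag{20}$$
Define $\tilde J$ by (18) with $\tilde U$ in place of $U$. By (4), (11) and (19),
$$\mathbf E[z^{\tilde J}]=\frac zw\,\mathbf E[w^{\tilde U}]=\frac{\mu-\theta}{\mu-\bar\lambda\theta}\cdot\frac{\zeta_0(\mu-\bar\lambda\theta)}{q(\theta)}=\frac{\zeta_0}{\zeta_0-\varphi(\theta)}=\frac{\zeta_0z}{1-(1-\zeta_0)z}.$$
So $\tilde J$ is exactly geometric with parameter $\zeta_0$. It remains to show that $U$ is stochastically at most $\tilde U$.

*Step 4: comparing the numbers of terms.* Suppose an integer variable $R\ge1$ has $\mathbf E[w^R]=(\alpha\beta-\eta\theta)/((\alpha-\theta)(\beta-\theta))$. Then
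$$\sum_{k\ge0}\mathbf P[R>k]\,w^k=\frac{1+(\alpha+\beta-\eta-1)w}{(1-\bar\alpha w)(1-\bar\beta w)} .$$
So its tail sequence begins with $1,\ 1-\eta$, and is annihilated by $(\sigma-\bar\alpha)(\sigma-\bar\beta)$, where $\sigma$ is the forward shift.

Apply this to $g_k=\mathbf P[U>k]$ and $\tilde g_k=\mathbf P[\tilde U>k]$, using (17) and (20). Put
$$x_1=1-\theta_1,\quad x_2=1-\theta_2,\quad y_1=1-\theta_0,\quad y_2=1-\theta_0',\quad \delta_i=y_i-x_i .$$
All $x_i$ and $y_i$ are positive, and $\delta_1,\delta_2\ge0$ by Lemma 1. Since $\tilde g_1=1-\zeta_0>y_1\ge y_2$,
$$(\sigma-y_1)\tilde g_k=y_2^k(\tilde g_1-y_1)\ge0,\qquad(\sigma-y_2)\tilde g_k=y_1^k(\tilde g_1-y_2)\ge0 .$$
The difference $D=\tilde g-g$ therefore satisfies
$$(\sigma-x_1)(\sigma-x_2)D=\delta_2(\sigma-y_1)\tilde g+\delta_1(\sigma-y_2)\tilde g+\delta_1\delta_2\tilde g\ge0 .$$

Also $D_0=0$ and $D_1=h-\zeta_0\ge0$, because $s\ge s_c>p$ gives $\rho\le\lambda/p$. Induction on $k$ shows first that $(\sigma-x_2)D_k\ge0$ for all $k$, and then that $D_k\ge0$ for all $k$. Thus $U$ is stochastically at most $\tilde U$, and
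$$\mathbf P[W>k]\le\mathbf P[J>k]\le\mathbf P[\tilde J>k]=(1-\zeta_0)^k .\qquad∎$$

The notch is caused by the PU's priority over its own relayed packets. Suppose the protocol were changed so that the SU forwards each admitted packet at once while the PU waits. The PU packets would then form a first-come first-served queue with service times $V_t$, where $s=f$. By the coupling above, these are no larger than the service times without cooperation. Every $\lambda_s<\Lambda_1$ would then be achievable harmlessly.

## V. Numerical Results

The values in this section are computed from the closed-form expressions.

We first take the parameters of [3]: $f_{pd}=0.3$, $f_{ps}=0.4$, $f_{sd}=0.8$ and $\lambda_p=0.2$. Then $\zeta_0=0.125$, $\theta_0\approx0.221$ and $s_c\approx0.435$. Full cooperation is harmless, and it raises the SU's maximum throughput from $\Lambda_0\approx0.267$ to $\Lambda_1\approx0.428$.

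At $\lambda_s=0.2$, the randomized policy is stable for $0.382<a<0.816$. The throughput criterion of [4] says that the PU benefits for $a<0.625$. By (16), the policy is harmless only for $a$ up to about $0.456$. Harmless choices of $a$ support SU rates up to $(f-s_c)(1-\lambda/\mu)\approx0.239$, which is below $\Lambda_0$. So at this PU load, no value of $a$ both protects every deadline and raises the SU's maximum throughput.

Next, we lower $f_{ps}$ to $0.3$. Case 2 of Proposition 3 applies, and (10) gives $I_b\approx(0.077,0.241)$. At the two endpoints $s_c\approx0.473$ and $0.637$, both below $f$. Since $I$ is an interval, $I=I_b$. The table shows the resulting boundary. At the right end of the notch, $\lambda_s^{\max}$ doubles, from $0.157$ to $0.322$.

| $\lambda_p$ | 0.05 | 0.10 | 0.15 | 0.20 | 0.24 | 0.25 |
|---|---|---|---|---|---|---|
| No cooperation, $\Lambda_0$ | 0.667 | 0.533 | 0.400 | 0.267 | 0.160 | 0.133 |
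| Full cooperation, $\Lambda_1$ | 0.701 | 0.602 | 0.503 | 0.404 | 0.325 | 0.305 |
| Harmless, $\lambda_s^{\max}$ | 0.701 | 0.533 | 0.400 | 0.267 | 0.160 | 0.305 |

Finally, the harm can appear at short deadlines even when the average delay improves. Let $f_{pd}=f_{ps}=0.9$, $f_{sd}=0.99$ and $\lambda_p=0.5$. By the average delay formula of [3] with $a=0$, full cooperation lowers the PU's average delay from $1.250$ to $1.227$ slots.

However, a packet misses deadline $k$ whenever its admission is followed by $k-1$ consecutive PU arrivals. Hence $F(k)\ge(r/\mu)\lambda^{k-1}=2^{1-k}/11$. This exceeds the value $0.2^k$ without cooperation at every deadline $k\ge2$. At $k=10$, the ratio is above $1700$.

## VI. Conclusion

We determined the stable throughput region of the two-user cooperative system when the PU must be no worse off at any deadline. A single comparison, $f_{sd}\ge s_c$, decides whether the whole throughput gain of cooperation is available or none of it. Admission control and queue-aware scheduling cannot produce an intermediate outcome. The same threshold identifies the harmless randomized policies, with or without in-order delivery.

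These results assume one SU, Bernoulli arrivals, memoryless links, uncoded forwarding and absolute priority for the PU. Relaxing that priority removes the notch. We have not determined whether the dichotomy persists with several SUs or with correlated traffic.
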